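# NONNEGATIVE UNIMODAL MATRIX FACTORIZATION WITH TWO SAMPLES IS ∃ℝ-COMPLETE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nonnegative Unimodal Matrix Factorization (NuMF) writes the columns of a matrix, the samples, as nonnegative combinations of common unimodal sources. The sources may outnumber the samples, so we ask how hard it is to count them when the samples are very few. For one sample, a greedy algorithm is known. For two samples, we prove that deciding whether an exact NuMF with $r$ sources exists is complete for the existential theory of the reals, when $r$ is part of the input and the entries are rationals written in binary. In the same setting, deciding whether a given exact NuMF is unique is $\forall\mathbb R$-complete. The exact NuMFs with fewest sources can form, up to homeomorphism, any nonempty compact real algebraic set defined over $\mathbb Q$. In contrast, for every fixed number of samples, the least number of sources has a polynomial-time approximation scheme.

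***Index Terms***— Nonnegative Matrix Factorization, Unimodality, Existential theory of the reals, Identifiability

## 1. INTRODUCTION

A vector is Nonnegative unimodal (Nu) if it is nonnegative, nondecreasing up to some index, called a peak, and nonincreasing from there on. Ang, Gillis, Vandaele and De Sterck [1] studied Nonnegative Matrix Factorization (NMF) with Nu basis vectors, a constraint used in chemometrics [2]. We consider the exact version of their model.

**Definition 1** ***(Unimodal rank)*** *A NuMF of $\mathbf M\in\mathbb R_+^{m\times n}$ with $r$ terms is a decomposition $\mathbf M=\sum_{j=1}^r\mathbf w_j\mathbf h_j^\top$ with every $\mathbf w_j$ Nu and every $\mathbf h_j\ge0$. The least such $r$ is $\operatorname{rank}_u(\mathbf M)$, and a NuMF attaining it is minimal. Two NuMFs are identified if they have the same terms $\mathbf w_j\mathbf h_j^\top$ up to order.*

The least-squares problem of [1] has optimal value zero exactly when $\operatorname{rank}_u(\mathbf M)\le r$. It is pointed out in [1] that the model remains meaningful for $r>n$, whereas NMF is then trivial. This suggests our question: *how hard is NuMF when the number $n$ of samples is fixed?*

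For $n=1$, the unimodal rank is the unimodal category of Baryshnikov and Ghrist, which a greedy algorithm computes in polynomial time on a line or a tree [3, 4]. Assif and Baryshnikov proved that it is NP-hard for one function on a general graph [5]. Exact NMF is NP-hard [6], and Shitov proved that it is universal and $\exists\mathbb R$-complete [7]. Least-squares NMF is NP-hard already in rank two [8]. These NMF results use an unbounded number of columns. We know of no earlier hardness result for exact NuMF with a fixed number of columns.

Recall that $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities. The class $\forall\mathbb R$ consists of their complements. All inputs below are rational and written in binary.

**Contributions.** For $n=2$ and $r$ part of the input, we prove that exact NuMF is $\exists\mathbb R$-complete (Theorem 1) and that its uniqueness is $\forall\mathbb R$-complete (Theorem 2). The latter limits what any general extension of the identifiability conditions in [1] can achieve. We also prove universality for $n=2$ (Theorem 3). For fixed $n$, we give a polynomial-time algorithm for fixed $r$ and an approximation scheme for the unimodal rank (Theorem 4).

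The reduction translates NuMF into planar statics. A source becomes a line, and a difference of consecutive rows of $\mathbf M$ becomes a point. An identity forces each source to change only at points of its own line, so that a factorization is an equilibrium of a truss. A few sources that can tilt supply the nonlinearity. The statics is classical [9], and pairing two oppositely curved constraints is a standard device in $\exists\mathbb R$-hardness proofs [10, 11].

## 2. REDUCTION

### 2.1. Equations with one nonlinearity

**Definition 2** ***($f$-system)*** *Let $f(x)=x^2/(1+x)$. An $f$-system $\Phi$ in the variables $\mathbf x=(x_1,\dots,x_{K-2})$ is a list of equations $\ell(\mathbf x)=0$ and $\ell(\mathbf x)=f(x_k)$, where the $\ell$'s are rational linear forms. It may also contain the equation $x_1=\tau$, with $\tau$ a parameter. If it does not, we set $\tau=0$.*

**Lemma 1** *Given a list $Q$ of rational quadratic forms in $\xi$, one can compute in polynomial time an $f$-system in $\mathbf x=(\xi,\mathbf x')$ and a rational map $\psi$ with the following properties. Every solution satisfies $Q(\xi)=0$ and $\mathbf x'=\psi(\xi)$. If $Q(\xi)=0$ and $\|\xi\|_\infty\le1/4$, then $(\xi,\psi(\xi))$ is a solution, with maximum norm at most $2\|\xi\|_\infty$.*

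**Proof** Each form is a rational combination of the squares $(\xi_i+\xi_j)^2$, $i\le j$. For each pair, introduce six variables and the equations
$$v=\xi_i+\xi_j,\quad v_1=-v,\quad v_2=f(v),\quad v_3=f(v_1),\quad 2v_4=v_2+v_3,\quad v_4-v_5=f(v_4).$$
They give $v_4=v^2/(1-v^2)$ and $v_5=v^2$, so $Q(\xi)=0$ becomes linear in the variables $v_5$. If $|v|\le1/2$, all six values are defined and have modulus at most $|v|$. □

Fix an $f$-system $\Phi$. We will choose a large integer $T$, then a large integer $L$, and then a small $\tau$.

The notation $O(\cdot)$ hides a factor $2^{\mathrm{poly}(|\Phi|)}$ that does not depend on $L$ or $\tau$, and "large" means above a bound of this form. All these bounds come from explicit formulas and Cramer's rule. Hence $T$ and $L$ can be taken to be powers of two computable in polynomial time.

### 2.2. The truss of an $f$-system

Write points of the plane as $z=(a,b)$, and put $e=(1,0)$ and $g=(2,1)$.

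**Definition 3** ***(Truss)*** *A truss consists of distinct lines $\lambda_j(z)=\langle g_j,z\rangle-c_j=0$, each declared rigid or free, and finitely many nodes $z$ with loads $\eta_z\in\mathbb R^2$. A node lies on at most one free line.*

*The unknowns are a number $u_{zj}$ for each node $z$ on a rigid line $j$, and a vector $\Gamma_z\in\mathbb R^2$ for each node on a free line. At other nodes $\Gamma_z=0$. The equilibrium equations are*
$$\sum_j u_{zj}g_j+\Gamma_z+\eta_z=0\ \ (\text{each node}),\qquad \sum_z u_{zj}=0\ \ (\text{each rigid line}),\qquad \sum_{z\text{ on }j}\Gamma_z=0\ \ (\text{each free line}).\tag{1}$$

We now build a truss from $\Phi$. Only the lines called $F$ are free. Let $D=2K+2$.

**Bodies.** A *body* is a translate of the L-shaped union of the unit squares with lower-left corners
$$(0,0),(0,1),\dots,(0,D),(1,D),\dots,(D,D).$$
The antidiagonal splits each square into a lower and an upper triangle. The nodes are the vertices of the squares. The lines are those containing an edge of a triangle, with normals $(1,0)$, $(0,1)$ and $(1,1)$.

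A body has $2K$ *upper anchors* $(k,D+1)$, $2\le k\le D-1$, and $2K$ *side anchors* $(1,k)$, $1\le k\le D-2$.

**Joints.** The bodies form a chain, and consecutive bodies are separated by one of three kinds of joint.

- At a *break*, the next body is the previous one shifted by $(D+2,D+2)$.
- At a *slider*, the shift is $(D,D+7/2)$, so the two bodies share two vertical lines, the *walls*. *Joint coordinates* have their origin at the node $(D,D+1)$ of the earlier body. The walls are then $a=0$ and $a=1$, and the gap between the bodies is the rectangle $[0,1]\times[0,5/2]$.
- A *gadget* of sign $\alpha=\pm1$ is a slider with the following additions.

In joint coordinates, a gadget has a free line $F:2a+b=2$, with normal $g$, through the three nodes
$$z_1=(1,0),\qquad z_2=(1/2,1),\qquad z_3=(0,2).$$
Here $z_1$ is the last vertex of the earlier body, and $z_2,z_3$ are new. A line $E$ with normal $g+\alpha e$ passes through $z_2$.

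If $\alpha=1$, then $E:3a+b=5/2$ joins $z_2$ to the node $(0,5/2)$ of the later body. If $\alpha=-1$, then $E:a+b=3/2$ joins $z_2$ to a new node $z_4=(1,1/2)$, and a further line $E':2a+b=5/2$, with normal $g$, joins $z_4$ to $(0,5/2)$.

**Rounds.** We list rounds $\rho=1,\dots,R$, each with a linear form $\ell_\rho$. The first has $\ell_1=0$. The others come from the equations of $\Phi$.

- An equation $\ell=0$ gives one round, with form $\ell$.
- An equation $\ell=f(x_k)$ gives two consecutive rounds, with forms $\ell$ and $0$. They carry gadgets of signs $+1$ and $-1$, respectively, at position $k$. We call these gadgets a *pair*.
- The equation $x_1=\tau$ gives two consecutive rounds, with forms $x_1$ and $0$. They carry *couples* of strengths $-\tau$ and $\tau$, respectively.

There are $N=RK$ *items*. Item $i=(\rho-1)K+k$ has position $k\in\{1,\dots,K\}$ in round $\rho$. Let $\beta_i$ be the coefficient of $x_k$ in $\ell_\rho$, with $\beta_i=0$ for $k>K-2$.

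**The chain.** Each item is *opened* by one body and *closed* by a later one. The first body opens items $1,\dots,K$ and is followed by a break.

Then, for $i=1,\dots,N-K$, one body opens item $i+K$ and closes item $i$. If item $i+K$ is at the position of a gadget, we instead use two bodies joined by that gadget: the first opens $i+K$, and the second closes $i$. The closing body is followed by a break if $K$ divides $i$, and by a slider otherwise. A last body closes the remaining $K$ items.

A couple of strength $\theta$ consists of the loads $-\theta e$ at $(0,0)$ and $\theta e$ at $(1,0)$, in the body that opens the first item of its round. All other loads are zero.

**Ties and cables.** Give item $i$ two upper anchors $P_{2i-1},P_{2i}$ of its opening body, so that the abscissas $a(P_1),\dots,a(P_{2N})$ increase. Put $\nu_i=N+1-i$ and $\mu_i=a(P_{2i})+1/2$. Let $A_N$ be one more than the largest abscissa of a node so far, and define
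$$A_i=\mu_i+(A_{i+1}-\mu_i)\,\nu_i/\nu_{i+1}\qquad(i<N).\tag{2}$$
The *tie* of item $i$ is the line $2a+2b=T\nu_i+\beta_i$, with normal $(2,2)$. Let $U_i$ be its point with $a=A_i$. Add the node $U_i$ and the two *cables* $P_{2i-1}U_i$ and $P_{2i}U_i$, with normals of the form $(1,-\varepsilon)$.

Repeat this with $a$ and $b$ exchanged, using side anchors of the closing bodies. This gives a second node $U_i'$ on the same tie, and two cables with normals of the form $(-\varepsilon,1)$.

Let $r$ be the total number of lines.

### 2.3. A route through the truss

The next lemma supplies the time axis of the factorization. A *cell* is a connected component of the complement of the lines.

**Lemma 2** *For large $T$, nodes and lines have only the incidences described above. Moreover, there is a path that starts where all $\lambda_j<0$ and crosses every line exactly once, one line at a time, with the following properties. Number the lines in the order of crossing, and let $C_0,\dots,C_r$ be the cells visited.*

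1. *Every node lies in the closure of some $C_k$.*
2. *If line $j$ is free, its node $z_2$ lies in the closures of both $C_{j-1}$ and $C_j$. Each of its nodes $z_1,z_3$ lies in the closure of some $C_k$ with $k\ge j$.*

**Proof** Say that a point *serves* a node if it lies on no line and no line strictly separates it from the node.

*Bodies and joints.* First ignore ties and cables. The remaining lines have nonnegative normals. In the coordinates of a slider or gadget, all earlier parts of the chain lie in $\{a\le1,\ b\le0\}$, and all later parts lie in $\{a\ge0,\ b\ge5/2\}$.

Substitution now shows that there are no unintended incidences, and that the open rectangle of a joint meets only the lines of that joint. It also shows that no line cuts a triangle, with one exception: when $\alpha=1$, the line $E$ cuts $z_1$ off the last upper triangle of the earlier body.

Draw a staircase that runs along the middle of each horizontal arm and up each vertical arm. A vertical run also passes through the slider or gadget below the arm, if there is one. Its distance from the left side of the arm is $3/4$ after a gadget of sign $-1$, and $1/4$ otherwise. Bridge each break by an increasing segment. Extend both ends diagonally beyond all the lines.

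The staircase meets the interior of every triangle. Serve each node of a body, except its last vertex, from a lower triangle. Use the square of which the node is the lower-left corner whenever there is one. Serve the last vertex from the last upper triangle if no gadget follows. In a gadget, use these points of the staircase:

| | $z_2$ | $z_1$ | $z_3$ | $z_4$ |
|---|---|---|---|---|
| $\alpha=1$ | $(\frac14,1)$ and $(\frac14,\frac{13}8)$ | $(\frac14,2)$ | $(\frac14,\frac{13}8)$ | |
| $\alpha=-1$ | $(\frac34,\frac14)$ and $(\frac34,\frac58)$ | $(\frac34,\frac58)$ | $(\frac34,\frac78)$ | $(\frac34,\frac78)$ |

The two points for $z_2$ are separated only by $F$. The points for $z_1$ and $z_3$ lie on the positive side of $F$. Perturb the staircase slightly so that both coordinates increase strictly along every segment.

*Cables near the chain.* The cable through an upper anchor $P$ has
$$\lambda=(a-a(P))-\varepsilon\,(b-b(P)),$$
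where $\varepsilon>0$ tends to $0$ as $T\to\infty$. So for large $T$ the staircase crosses it exactly once. Also, $\lambda$ has the sign of $a-a(P)$ at all serving points and at all nodes of the chain off the line $a=a(P)$.

Apart from $P$, the only node of the chain on that line is the one just below $P$. There $\lambda>0$. This node is served from the square to its right, where also $\lambda>0$. Thus the cable separates no node of the chain from its serving point. The same argument applies at side anchors.

*The far nodes.* Use the coordinates $(a,\nu)$ with $\nu=(2a+2b)/T$. As $T\to\infty$, we have $U_i\to(A_i,\nu_i)$ and $P_k\to(a(P_k),0)$.

By (2), the line through the limits of $U_i$ and $U_{i+1}$ meets $\nu=0$ at $a=\mu_i$. Since $\mu_i$ increases with $i$, the limits of the $U_i$ are the vertices of a convex graph $a=\varphi(\nu)$. The two cables through $U_i$ have limiting intercepts strictly between $\mu_{i-1}$ and $\mu_i$, where $\mu_0=-\infty$. They therefore support this graph at that vertex only. For large $T$, they are positive at every other $U_{i'}$.

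All other lines, except ties, are positive at $U_i$. For vertical lines this follows from $A_i\ge A_N$, and for the rest from $b(U_i)\to\infty$. The symmetric statements hold for $U_i'$. The ties are negative on the staircase, and they are ordered by $\nu_i$.

Hence the end of the staircase and all open segments $U_iU_i'$ lie in the convex region where every line other than a tie is positive. Continue the path through the midpoints of $U_NU_N',\dots,U_1U_1'$, in this order, and slightly beyond. It crosses each tie once, and the cell just before tie $i$ has $U_i$ and $U_i'$ in its closure. A final small perturbation makes all crossings distinct. □

Fix $T$ large enough for Lemma 2 and for $\varepsilon\le1/4$ in every cable. The path can be computed in polynomial time, with rational vertices.

### 2.4. Equilibria of the truss

In a gadget, put $\zeta=-u_{z_2E}/2$. The only rigid line through $z_2$ is $E$, and the only one through $z_3$ is a wall. So (1) gives
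$$\Gamma_{z_2}=2\zeta(g+\alpha e),\qquad\Gamma_{z_3}=-qe\tag{3}$$
for some number $q$. Call a solution of (1) *aligned* if $q=\alpha\zeta/(1+\zeta)$ in every gadget.

**Lemma 3** *(i) In every solution of (1), for every $\tau$, the two gadgets of a pair have the same $\zeta$.*

*(ii) The aligned solutions are in bijection with the solutions $\mathbf x$ of $\Phi$. The vector $\mathbf x$ is linear in $(u,\Gamma)$. Conversely, $(u,\Gamma)$ is linear in $\mathbf x$, $\tau$ and the numbers $q=\alpha x_k/(1+x_k)$ of the gadgets. All coefficients are rational and $O(1)$.*

**Proof** Define the *wrench* of a force $v$ at $z$ as $(v,\langle z,v\rangle)\in\mathbb R^3$. Call the segment between consecutive nodes of a rigid line a *bar*. Numbers $u_{zj}$ with sum zero amount to one *stress* $\kappa$ on each bar, which applies $\kappa g_j$ at one end and $-\kappa g_j$ at the other. These two wrenches cancel.

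*Bodies.* The bars of a body can balance given forces at its nodes if and only if the total wrench of those forces is zero, and then they do so uniquely. To see this, remove nodes of degree two one at a time. At each of them, the two stresses are determined. A single bar remains, and it balances exactly the pairs of forces with total wrench zero.

*Items.* The stress of tie $i$ determines those of its four cables. The cables apply a total wrench $y_i(2,2,T\nu_i+\beta_i)$ to the opening body and the opposite wrench to the closing body. Here $y_i$ is the stress of the tie, suitably signed.

*Joints.* Let $\omega$ be the wrench that a joint applies to the earlier body. At a break, $\omega=0$. At a slider, the two wall bars produce every $\omega$ with $\omega_2=0$, each in exactly one way. The later body receives $-\omega$.

In a gadget, $\zeta$ and $q$ determine the three vectors $\Gamma_z$, with $\Gamma_{z_1}=-\Gamma_{z_2}-\Gamma_{z_3}$. Together with the stress of the lowest bar on each wall, they determine all other stresses of the joint, by the equations at $z_2$, $z_3$ and $z_4$. Counting $\Gamma_{z_1}$ in $\omega$, we have $\omega_2=-2\zeta$. The other two coordinates of $\omega$ are arbitrary and determine the two lowest wall stresses.

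By (3), the total wrench of the three vectors $\Gamma_z$ is $(0,0,q-\alpha\zeta)$. So the later body receives $-\omega+(0,0,q-\alpha\zeta)$. In an aligned solution,
$$q-\alpha\zeta=-\alpha f(\zeta).\tag{4}$$

*Summation.* A couple of strength $\theta$ has wrench $(0,0,\theta)$. Treat the end of the chain as one more break. Then all bodies are balanced if and only if, at every joint,
$$\sum_{i\text{ open}}y_i\,(2,2,T\nu_i+\beta_i)+(0,0,\delta)+\omega=0.\tag{5}$$
The sum is over the items opened but not yet closed. The number $\delta$ is the sum of $q-\alpha\zeta$ over the earlier gadgets and of the strengths of the earlier couples.

At sliders and breaks, the second coordinate of (5) says that the open $y_i$ sum to zero. Equivalently,
$$y_1+\dots+y_K=0,\qquad y_{i+K}=y_i.$$
At a gadget in position $k$, it then gives $\zeta=y_k$. This proves (i).

At the first break, the third coordinate gives $\sum_{k\le K}k\,y_k=0$. Put $x_k=y_k$ for $k\le K-2$. The two sum conditions determine $y_{K-1}$ and $y_K$, and leave $\mathbf x$ free. They also cancel the term in $T$ at every later break. The remaining conditions are therefore $\ell_\rho(\mathbf x)+\delta=0$ at the break after round $\rho$, and $\delta=0$ at the end.

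For an aligned solution, (4) shows that $\delta=-f(x_k)$ after the first round of an equation $\ell=f(x_k)$, and $\delta=0$ after the second. Likewise, $\delta=-\tau$ after the first round of $x_1=\tau$, and $\delta=0$ after the second. So the remaining conditions are exactly $\Phi$.

Finally, $\mathbf x$, $\tau$ and the $q$'s determine every $\omega$, and hence every stress. Cramer's rule bounds the coefficients. □

### 2.5. The matrix

Assign each node other than the nodes $z_2$ to a cell as in Lemma 2, respecting its part 2. Form a list of *steps* $t=1,\dots,m+1$, each located at a point $z(t)$, as follows.

For $j=1,\dots,r$, list one step at each node assigned to $C_{j-1}$, and then two steps called the *rise* and the *fall* of line $j$. If $j$ is rigid, both are located where the path crosses line $j$. If $j$ is free, both are located at its node $z_2$. End with one step at each node assigned to $C_r$.

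Let $p_j$ be the index of the rise of line $j$. By Lemma 2,
$$\lambda_j(z(t))\le0\quad(t\le p_j),\qquad\lambda_j(z(t))\ge0\quad(t>p_j).\tag{6}$$

Define reference increments $\Delta^0_{tj}$. They are zero unless $z(t)$ lies on line $j$. On that line, they are $+1$ before the rise and $-1$ after the fall. At the rise and the fall, choose them so that $w_j^0(t)=\sum_{t'\le t}\Delta^0_{t'j}$ satisfies $w^0_j(p_j)=L$ and $w^0_j(m+1)=0$.

For large $L$, each $\mathbf w_j^0$ is Nu. For a free line, the reference increments at $z_1,z_2,z_3$ add up to $\gamma_{z_1}=-1$, $\gamma_{z_2}=2$ and $\gamma_{z_3}=-1$, respectively.

Put $\eta_z=0$ at points that are not nodes, and set
$$d_t=\sum_j\Delta^0_{tj}g_j-\eta_{z(t)},\qquad\mathbf m_t=\sum_{t'\le t}d_{t'},\qquad\mathbf G=\begin{bmatrix}2&1\\1&2\end{bmatrix}.$$
Then $\mathbf m_{m+1}=0$. Let $\mathbf M$ have the rows $(\mathbf G\mathbf m_t)^\top$, $t=1,\dots,m$.

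This matrix is nonnegative for $|\tau|\le1/4$. Indeed, every $\mathbf Gg_j$ is positive. A couple affects only the rows between the steps of its two nodes. These nodes lie on a common horizontal line $j$, and $w^0_j\ge1$ on those rows.

A NuMF of $\mathbf M$ is the same as a decomposition $\mathbf m_t=\sum_jw_j(t)h_j$ with each $\mathbf w_j$ Nu and $\mathbf Gh_j\ge0$. We use this form from now on. The function $\sigma(h)=h_1+h_2$ satisfies $\|h\|_\infty\le2\sigma(h)$ when $\mathbf Gh\ge0$, and $\sigma(g_j)\ge3/4$ for all $j$.

**Lemma 4** *For large $L$, a NuMF of $\mathbf M$ with at most $r$ terms has exactly $r$ nonzero terms. They can be labelled and scaled so that the following hold.*

- *The only peak of $\mathbf w_j$ is $p_j$, and $w_j(t)=O(1)$ for $t\ne p_j$.*
- *$h_j=g_j+O(1/L)$.*
- *$\sigma(h_j)=\sigma(g_j)$ for rigid lines, and $h_j=g+s_je$ for free lines.*

**Proof** Drop zero terms and scale so that $\sigma(h_j)=1$. Outside the rows $p_j$ we have $\mathbf m_t=O(1)$, so all $w_i(t)$ there are at most some $B=O(1)$.

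Since $\mathbf m_{p_j}=Lg_j+O(1)$, some term exceeds $B$ in row $p_j$. Any two of these rows are separated by a row of the first kind, so a Nu vector exceeds $B$ in at most one of them. Thus the $r$ rows use $r$ different terms.

Label the terms accordingly. Then $w_j(p_j)h_j=Lg_j+O(1)$, and rescaling gives the remaining claims. □

The next lemma is the main step. Its point is that the first-order errors of the tilting sources cancel in pairs.

**Lemma 5** *For large $L$, every NuMF of $\mathbf M$ with $r$ terms determines an aligned solution of (1), and is determined by it.*

**Proof** Normalize as in Lemma 4. Put $w_j(0)=w_j(m+1)=0$ and $\Delta_{tj}=w_j(t)-w_j(t-1)$. Then
$$\sum_t\Delta_{tj}=0,\qquad\sum_j\Delta_{tj}h_j=d_t.$$
Let $\Pi$ be the sum of $|\Delta_{tj}|$ over all pairs for which $z(t)$ is not on line $j$. We prove that $\Pi=0$.

*An identity.* By unimodality and (6), every product $\Delta_{tj}\lambda_j(z(t))$ is nonpositive. The nonzero values of $\lambda_j(z(t))$ have reciprocals $O(1)$. Moreover, the two couples cancel, so
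$$\sum_{t,j}\Delta_{tj}\langle h_j,z(t)\rangle=\sum_t\langle d_t,z(t)\rangle=\sum_jc_j\sum_t\Delta^0_{tj}-\sum_z\langle\eta_z,z\rangle=0.$$
It follows that $\sum_{t,j}\Delta_{tj}\lambda_j(z(t))=-\sum_j\mathcal E_j$, where
$$\mathcal E_j=\Big\langle h_j-g_j,\ \sum_t\Delta_{tj}\,z(t)\Big\rangle.$$
Therefore
$$\Pi=O\Big(\Big|\sum_j\mathcal E_j\Big|\Big).\tag{7}$$
The rise and fall of line $j$ are located at the same point, and their increments sum to $O(1)$. Hence $\sum_t\Delta_{tj}z(t)=O(1)$, and (7) gives the first estimate $\Pi=O(1/L)$.

*Rigid lines.* At the rise or fall $t$ of a rigid line $j$, the point $z(t)$ is on no other line. Thus
$$\Delta_{tj}h_j=\Delta^0_{tj}g_j+O(\Pi).$$
Applying $\sigma$ gives $\Delta_{tj}=\Delta^0_{tj}+O(\Pi)$. Since $|\Delta^0_{tj}|\ge L/2$, we obtain
$$h_j-g_j=O(\Pi/L),\qquad\mathcal E_j=O(\Pi/L).\tag{8}$$

*Approximate equilibrium.* For a node $z$ on a rigid line $j$, define
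$$u_{zj}=\sum_{t:\,z(t)=z}(\Delta_{tj}-\Delta^0_{tj}).$$
For a node $z$ on a free line $j$, define
$$X_z=\sum_{t:\,z(t)=z}\Delta_{tj},\qquad\Gamma_z=X_zh_j-\gamma_zg.$$
All these quantities are $O(1)$. Sum the equations $\sum_j\Delta_{tj}h_j=d_t$ over the steps at each node, and use $\sum_t\Delta_{tj}=0$ on each line. With the estimates for rigid lines, this shows that $(u,\Gamma)$ satisfies (1) up to errors $O(\Pi)$.

Regard $\tau$ as one more unknown, so that (1) is homogeneous. By Lemma 3(i), the difference $\zeta^+-\zeta^-$ for a pair of gadgets is then a linear combination of the equations (1). By Cramer's rule, its coefficients can be taken $O(1)$. So in our approximate solution,
$$\zeta^+-\zeta^-=O(\Pi).\tag{9}$$

*Free lines.* Consider a gadget, with $h_F=g+se$ and $s=O(1/L)$. Write $X_i=X_{z_i}$, so that $X_1+X_2+X_3=O(\Pi)$. Expanding the equations at $z_3$ and $z_2$ in the basis $g,e$ gives
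$$X_3=-1+O(\Pi),\qquad X_2=2+2\zeta+O(\Pi),\qquad X_2s=2\alpha\zeta+O(\Pi).$$
The last equation gives $\zeta=O(1/L)$, and hence
$$s=\frac{\alpha\zeta}{1+\zeta}+O(\Pi).\tag{10}$$
Since $\sum_t\Delta_{tF}=0$, we may compute $\mathcal E_F$ in joint coordinates:
$$\mathcal E_F=s\big(X_1+X_2/2+O(\Pi)\big)=s\big(-\zeta+O(\Pi)\big)=-\alpha f(\zeta)+O(\Pi/L).$$
On the range of $\zeta$ we have $f'=O(1/L)$. By (9), the two values $\mathcal E_F$ of a pair therefore sum to $O(\Pi/L)$. With (7) and (8), this gives $\Pi=O(\Pi/L)$. For large $L$, it forces $\Pi=0$.

*Conclusion.* Now (1) holds exactly, and $h_j=g_j$ for every rigid line. In a gadget, $X_3=-1$ gives $q=s$, so the solution is aligned by (10).

The factorization is recovered from this solution by the following rules.

- Increments off a line vanish. A rigid line has its reference increments at its own rise and fall.
- At a node other than a $z_2$, a rigid line has increment $\Delta^0_{tj}+u_{zj}$.
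- A free line has $h_F=g+qe$, and increments $-1-2\zeta$ at $z_1$ and $-1$ at $z_3$.
- At each of the two steps at $z_2$, the increments of $F$ and $E$ are the coordinates of $d_t$ in the basis $h_F,\ g+\alpha e$. □

**Proposition 1** *From an $f$-system $\Phi$, one can compute in polynomial time an integer $r$ and a rational $\varepsilon_0\in(0,1/4]$, both independent of $\tau$. For each rational $|\tau|\le\varepsilon_0$, one can then compute in polynomial time a matrix $\mathbf M\in\mathbb Q_+^{m\times2}$ with these properties.*

1. *$\operatorname{rank}_u(\mathbf M)\ge r$.*
2. *The NuMFs of $\mathbf M$ with $r$ terms map injectively to solutions of $\Phi$. The image contains every solution with $\|\mathbf x\|_\infty\le\varepsilon_0$.*
3. *This map is affine in the terms, listed in the order of their peaks. Its inverse is rational. Both have rational coefficients.*

**Proof** Part 1 and the injection follow from Lemmas 3–5.

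Conversely, take a solution with $\|\mathbf x\|_\infty\le\varepsilon_0$. Its aligned solution has size $O(\varepsilon_0)$. Define vectors $h_j$ and increments $\Delta_{tj}$ by the four rules above. Alignment and (3) give $\Gamma_z=X_zh_F-\gamma_zg$ with
$$(X_1,X_2,X_3)=(-1-2\zeta,\ 2+2\zeta,\ -1).$$
Since $h_F$ and $g+\alpha e$ are independent, the increments at the two steps at $z_2$ sum to $X_2$ for $F$, and to the reference sum plus $u_{z_2E}$ for $E$. So (1) yields $\sum_j\Delta_{tj}h_j=d_t$ and $\sum_t\Delta_{tj}=0$.

Every nonzero reference increment has modulus at least $1$ and changes by $O(L\varepsilon_0)$. The others remain zero. Choose $\varepsilon_0$, with polynomially many bits, so that all changes are less than $1/2$ and $\mathbf Gh_F\ge0$. The increments then keep their signs, so every $\mathbf w_j$ is Nu. This proves part 2.

For part 3, the normalization $\sigma(h_j)=\sigma(g_j)$ makes $\mathbf w_j$ a linear function of its term for every rigid line. Hence the tie stresses, and so $\mathbf x$, are affine in the terms. The four rules are rational in $\mathbf x$. □

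## 3. COMPLEXITY AND IDENTIFIABILITY

We use the problem ETR-INV. It asks whether a list of equations of the forms $v=1$, $v+v'=v''$ and $vv'=1$ has a solution with all variables in $[1/2,2]$. It is $\exists\mathbb R$-complete [10, Theorem 7].

Given an instance, add for each variable $v$ a new variable $\bar v$ and the equation $(v-1/2)(2-v)=\bar v^2$. The resulting equations define a set $V\subseteq[-2,2]^d$, which is nonempty exactly when the instance is solvable.

Homogenize these equations to degree two with a new variable $\xi_1$, obtaining forms $Q$. If $Q(\xi)=0$ and $\xi_1=0$, then $-v^2=\bar v^2$ for every $v$, so $\xi=0$. Thus $Q$ has a nonzero real zero if and only if $V\ne\emptyset$. Let $\Phi_Q$ be the $f$-system of Lemma 1.

**Theorem 1** *Given $\mathbf M\in\mathbb Q_+^{m\times2}$ and $r\in\mathbb N$, deciding whether $\operatorname{rank}_u(\mathbf M)\le r$ is $\exists\mathbb R$-complete.*

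**Proof** If $r\ge m$, the answer is yes. Otherwise, the existence of a NuMF is an existential sentence of polynomial size, with a disjunction over the peak of each source. This proves membership.

For hardness, add $x_1=\tau$ to $\Phi_Q$ and apply Proposition 1 with $\tau=\varepsilon_0/4$. By Lemma 1, the solutions correspond to the points $\xi=\tau(1,v)$ with $v\in V$, and they all have norm at most $\varepsilon_0$. So $\operatorname{rank}_u(\mathbf M)\le r$ if and only if $V\ne\emptyset$. □

**Theorem 2** *Given a rational NuMF with $r$ terms of a matrix with two columns, deciding whether it is the only NuMF with $r$ terms is $\forall\mathbb R$-complete. Hardness holds even when the given NuMF is minimal.*

**Proof** Nonuniqueness says that there is a NuMF in which some term occurs with a different multiplicity than in the given one. Multiplicities can be counted with $0/1$ variables, so this is an existential sentence of polynomial size.

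For hardness, apply Proposition 1 to $\Phi_Q$ without the equation $x_1=\tau$. The solution $\mathbf x=0$ gives a rational minimal NuMF. If $V=\emptyset$, there is no other solution, so this NuMF is unique. If $V\ne\emptyset$, then $Q$ has arbitrarily small nonzero zeros, and these give further NuMFs. □

**Theorem 3** *Let $V$ be a nonempty compact real algebraic set defined over $\mathbb Q$. There is $\mathbf M\in\mathbb Q_+^{m\times2}$ whose minimal NuMFs, with terms listed in the order of their peaks, form a set homeomorphic to $V$. The homeomorphism and its inverse are rational over $\mathbb Q$.*

**Proof** Introduce variables for monomials so that the equations become quadratic. This replaces $V$ by a polynomially isomorphic compact set. Homogenize, apply Lemma 1, and add $x_1=\tau$. For a sufficiently small rational $\tau>0$, the solutions form a copy of $V$ and all have norm at most $\varepsilon_0$. Proposition 1 gives the result. □

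**Remark 1** *Let $\theta$ be a real algebraic number with minimal polynomial $P$, and let $(a,b)$ be a rational interval whose closure contains no other root of $P$. Apply Theorem 3 to the equations $P(v)=0$ and $(v-a)(b-v)=\bar v^2$. This gives a rational two-column matrix for which the entries of every minimal NuMF generate a field containing $\theta$.*

**Remark 2** *Adding zero columns extends Theorems 1–3 to every fixed $n\ge2$. The entries in the reductions have polynomially many bits but exponential magnitude, so we do not claim strong NP-hardness. The instances are also highly structured, and the theorems say nothing about generic data.*

## 4. ALGORITHM

We now show that the hardness requires both an unbounded $r$ and an exact answer. Part (i) below follows the approach to fixed-rank NMF in [12]. An extra merging step is needed because, when $r>n$, the vectors $\mathbf h_j$ do not determine the sources. Part (ii) is a cutting argument in the spirit of [13].

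We use two standard facts about polynomials in a fixed number of variables and of fixed degree [14]. Their realizable sign conditions can be listed in polynomial time, and existential sentences in them can be decided in polynomial time.

**Theorem 4** *Fix $n$.*

*(i) For fixed $r$, one can decide in polynomial time whether $\mathbf M\in\mathbb Q_+^{m\times n}$ has $\operatorname{rank}_u(\mathbf M)\le r$.*

*(ii) For fixed $\varepsilon>0$, one can compute in polynomial time an integer between $\operatorname{rank}_u(\mathbf M)$ and $(1+\varepsilon)\operatorname{rank}_u(\mathbf M)$.*

**Proof** (i) Try all $m^r$ choices of peaks $p_j$. Pad $\mathbf M$ with a zero row at each end, and let $d_t$ be the differences of consecutive rows. Let $\mathbf S_t$ be diagonal, with $j$th entry $+1$ if $t\le p_j$ and $-1$ otherwise. Put $\mathbf H=[\mathbf h_1\cdots\mathbf h_r]^\top$, and write $\mathcal P(\mathbf A,d)=\{v\ge0:\mathbf Av=d\}$.

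For a given $\mathbf H\ge0$, suitable sources exist if and only if there are vectors $v_t\in\mathcal P(\mathbf H^\top\mathbf S_t,d_t)$ with $\sum_t\mathbf S_tv_t=0$.

Suppose that $d^1,\dots,d^k$ lie in exactly the same cones generated by linearly independent sets of columns of $\mathbf A$, and in at least one such cone. Then
$$\mathcal P\Big(\mathbf A,\sum_id^i\Big)=\sum_i\mathcal P(\mathbf A,d^i).$$
This is a classical property of parametric linear programs [15]. To check it, minimize any linear function over these polyhedra. If the dual program is infeasible, all minima are $-\infty$. Otherwise, take an optimal solution for $d^1$ whose support indexes independent columns. Every $d^i$ has a nonnegative solution supported on those columns, and the same dual solution certifies that all of them, and their sum, are optimal. So the two sides have the same support function.

We may therefore merge all steps with the same $\mathbf S_t$ and the same list of cones, by adding their $d_t$. At most $(r+1)2^{2^r}$ steps remain. The lists of cones are determined by the signs of the minors of the matrices $[\mathbf H^\top,d_t]$, which are polynomials of degree at most $n$ in $rn$ variables.

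List the realizable sign conditions, and discard those for which some $d_t$ lies in no cone. For each remaining one, decide whether some $\mathbf H\ge0$ satisfies it and makes the merged system feasible. This sentence has a bounded number of variables.

(ii) Let $\mathbf M_I$ consist of the rows in an interval $I$. Padding with zeros gives $\operatorname{rank}_u(\mathbf M)\le\sum_I\operatorname{rank}_u(\mathbf M_I)$ for every partition into intervals.

Take a minimal NuMF with $r$ terms and choose a peak for each. At most $n$ terms share a peak, since otherwise the $n$ columns of their sum could replace them. On an interval $I$, the terms with peaks to the left of $I$ sum to a matrix with $n$ nonincreasing columns. Those with peaks to the right sum to a matrix with $n$ nondecreasing columns. So $\operatorname{rank}_u(\mathbf M_I)$ is at most the number of peaks in $I$, plus $n$ for each end of $I$ that is a cut.

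Put $k=\lceil2n/\varepsilon\rceil$. Scan the rows, and cut whenever the current interval contains at least $k$ peaks. There are at most $r/k$ cuts. Each interval has unimodal rank at most $k+3n$, and these ranks sum to at most $r+2nr/k\le(1+\varepsilon)r$.

By (i), we can find all intervals of unimodal rank at most $k+3n$, together with their ranks. Dynamic programming then finds the best partition into such intervals. □

## 5. CONCLUSION

Exact NuMF is solvable in polynomial time for one sample and is $\exists\mathbb R$-complete for two. Two samples also suffice for $\forall\mathbb R$-completeness of uniqueness and for universality, although the unimodal rank has an approximation scheme for every fixed number of samples. It remains open whether the two-sample problem is hard for integer entries of polynomial magnitude, and whether it is fixed-parameter tractable in $r$.
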